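\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\W}{\mathcal W}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}

\title{On the exact order of the covariance term in the local minimax risk of censored relative error regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A right-censored lifetime $T\in[a,b]\subset(0,\infty)$ and a covariate $X\in\R^d$ are observed along a stationary sequence with $\alpha(k)=O(k^{-\nu})$, $\nu>2$, and bounded bivariate design densities. The rate of Bouhadjera and Ould Sa\"id for the relative error regression contains a covariance term, $1/(nh^{2d/\nu})$ on the variance scale, which is smaller than the main term. We ask how much of it every estimator has to pay at a given point. Let the regression be Lipschitz, let $h$ be a small multiple of $n^{-1/(d+2)}$, and let the target lie in an interval of length proportional to $h$. We prove that the minimax mean squared error exceeds its value for independent data by an amount of exact order
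\[
n^{-1}\min\{h^{-2d/\nu},\,h^{-2(d+1)/(\nu+2)}\}.
\]
In this sense no estimator improves the covariance term if $\nu\ge2d$, while it can be improved by a power of $n$ if $\nu<2d$. We prove the analogous result, without the smallness condition, for the probability of falling on the wrong side of a given level, and deduce the number of observations lost to dependence. The results hold for conditional laws in a known smooth family with monotone likelihood ratio. They also hold for arbitrary conditional laws, at levels above $b/2$, when the censoring law is known and satisfies a linear bound.
\end{abstract}

\section{Introduction}
Let $T>0$ be a lifetime and let $X\in\R^d$ be a covariate. The predictor of $T$ with least mean squared relative error is
\begin{equation}\label{m}
m(x)=\frac{\E[T^{-1}\mid X=x]}{\E[T^{-2}\mid X=x]}
\end{equation}
(Park and Stefanski, 1998). Kernel estimators of $m$ were studied by Jones \emph{et al.} (2008). Guessoum and Ould Sa\"id (2010) treated the classical regression for censored mixing data, and Bouhadjera and Ould Sa\"id (2019) treated \eqref{m}. For $\alpha(k)=O(k^{-\nu})$, $\nu>3$, the latter give the uniform almost sure rate
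\begin{equation}\label{source}
\sqrt{\frac{\log n}{nh^d}}+\sqrt{\frac{\log n}{nh^{2d/\nu}}}+h ,
\end{equation}
and put forward the middle term as a measure of the effect of dependence. That term comes from the bound $O(1/(nh^d))+O(1/(nh^{2d/\nu}))$ for the variance at a fixed point, obtained by the method of Masry (1986).

When $\nu>2$ the middle term of \eqref{source} is negligible against the first. No statement about rates of convergence can therefore tell whether it is the right one. To decide this, one has to subtract the best risk for independent data from the best risk for dependent data and find the order of the difference.

The absence of a first-order effect of weak dependence on kernel estimators goes back at least to Robinson (1983); see also Hart (1996) and Neumann (1998). Hall \emph{et al.} (1995) and Claeskens and Hall (2002) studied finer effects for functions of Gaussian processes. The closest result to our upper bound is that of Kuffner \emph{et al.} (2019). They bound the error of the normal approximation for a univariate kernel density estimator by three terms, one of which is $h^{1-2/\nu}$. These works concern particular estimators. The comparisons with independent data in Bresler \emph{et al.} (2020) and Deb and Mukherjee (2024) concern the leading order of the risk. We know of no earlier lower bound, valid for all estimators, on the second-order effect of mixing in nonparametric regression.

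Here we find the exact order of the difference, for two local risks at a point and in two models. It is the covariance term if and only if $\nu\ge2d$. The difference can be much smaller than the error of the normal approximation, so we do not expand the two minimax risks. We solve the independent problem exactly and compare the dependent problem with it directly.

Several tools are borrowed. Least favourable pairs are used as in Huber (1968) and Donoho and Liu (1991). The minimaxity of a two-point prior on a short interval is the phenomenon of Casella and Strawderman (1981). Hellinger transforms are as in Le Cam (1986). Rare long episodes are a classical source of extremal mixing sequences, as in Doukhan \emph{et al.} (1994).

Section 2 defines the risks and Section 3 states the hypotheses and results. Section 4 constructs the series that give the lower bound. The proofs are in Section 5.

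\section{Presentation of the model}
Let $(X_i,T_i,C_i)_{i\in\mathbb Z}$ be strictly stationary. The covariate $X_i$ has density $f$. The censoring time $C_i$ has distribution function $G=1-\bar G$ and is independent of $(X_i,T_i)$ for each $i$. We observe
\[
Z_i=(X_i,Y_i,\delta_i),\qquad Y_i=T_i\wedge C_i,\quad\delta_i=\one_{\{T_i\le C_i\}},\qquad 1\le i\le n .
\]
The strong mixing coefficients are
\[
\alpha(k)=\sup\big\{|\PP(E\cap F)-\PP(E)\PP(F)|:E\in\sigma(Z_i,i\le0),\ F\in\sigma(Z_i,i\ge k)\big\}.
\]
Fix a point $x_0\in\R^d$, a level $\theta$ and constants $\Lambda,\tau>0$. Put
\[
h=\tau n^{-1/(d+2)},\qquad \Delta=\Lambda h .
\]
These are the orders of the optimal bandwidth and of the optimal error for a Lipschitz function. For a class $\mathcal P$ of laws of the sequence, define
\begin{align}
\mathcal Q_n(\mathcal P)&=\inf_{\widehat m}\ \sup_{|m(x_0)-\theta|\le\Delta}\E\big(\widehat m-m(x_0)\big)^2,\label{Q}\\
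\mathcal E_n(\mathcal P)&=\inf_{\widehat m}\Big\{\sup_{m(x_0)\le\theta-\Delta}\PP(\widehat m>\theta)+\sup_{m(x_0)\ge\theta+\Delta}\PP(\widehat m\le\theta)\Big\}.\label{E}
\end{align}
The suprema run over the laws in $\mathcal P$ that meet the stated constraint. The infima run over all estimators based on $Z_1,\dots,Z_n$, randomized or not.

\section{Hypotheses and main results}
We fix $f$, $G$ and constants $A,B>0$, $\nu>2$, $0<a<b$. The norm is Euclidean.
\begin{itemize}
\item[\textbf{M1.}] $\alpha(k)\le Ak^{-\nu}$ for all $k\ge1$.
\item[\textbf{M2.}] For all $k\ge1$, $(X_0,X_k)$ has a density with $|f_{0,k}(x,x')-f(x)f(x')|\le B$.
\item[\textbf{R1.}] The density $f$ is bounded, and it is continuous and positive at $x_0$.
\item[\textbf{R2.}] $T_i\in[a,b]$, $G$ is continuous and $\bar G(b)>0$.
\item[\textbf{R3.}] $|m(x)-m(x')|\le\Lambda\|x-x'\|$ for all $x,x'$.
\end{itemize}
We also fix one of the following two models.
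\begin{itemize}
\item[\textbf{F1.}] Given $X=x$, $T$ has density $g_{m(x)}$. Here $(g_v)_{v\in\Theta}$ is a known family of positive densities with respect to some measure on $[a,b]$, indexed so that $\int t^{-1}g_v/\int t^{-2}g_v=v$, and $\Theta$ is a compact interval with $\theta$ in its interior. The first three $v$-derivatives of $\log g_v(t)$ are uniformly bounded. For each $v$, the function $t\mapsto\partial_v\log g_v(t)$ is nondecreasing and not almost everywhere constant.
\item[\textbf{F2.}] The conditional laws of $T$ on $[a,b]$ are arbitrary, $\max(a,b/2)<\theta<b$, and
\[
G_a(t):=1-\frac{\bar G(t)}{\bar G(a)}\le\frac{t-a}{b-a},\qquad a\le t\le b .
\]
\end{itemize}
Let $\mathcal P_\nu$ be the class of laws satisfying M1--M2, R1--R3 and the chosen model. Let $\mathcal P_{\rm iid}$ be its subclass of independent sequences.

\subsection{Some comments on the hypotheses}
Hypothesis M2 is hypothesis D3 of Bouhadjera and Ould Sa\"id (2019), imposed on all of $\R^d$. Hypothesis R2 corresponds to their conditions on the supports, and R3 is the Lipschitz counterpart of their D1.

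An example of F1 is any exponential tilting, proportional to $e^{ut}g(t)$, of a density $g$ on $[a,b]$, with $u$ in a compact interval. Indeed, \eqref{m} is then the mean of the law proportional to $t^{-2}e^{ut}g(t)$, a smooth function of $u$ with positive derivative.

The condition on $G$ in F2 holds for uniform censoring on $[0,c]$ with $c>b$, and for exponential censoring with rate at most $1/(b-a)$. It does not limit the censoring percentage, since $G(a)$ is free.

\subsection{Main results}
Put
\begin{equation}\label{L}
L_n=\min\{h^{-2d/\nu},\,h^{-2(d+1)/(\nu+2)}\},\qquad\kappa_n=h^dL_n .
\end{equation}
The minimum equals the first entry if and only if $\nu\ge2d$. We write $x_n\asymp y_n$ if $x_n/y_n$ lies between two positive constants for all large $n$.

\begin{theorem}\label{thQ}
Under M1--M2, R1--R3 and either F1 or F2, there is $\tau_0>0$ such that, for every $\tau\le\tau_0$,
\[
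\mathcal Q_n(\mathcal P_\nu)-\mathcal Q_n(\mathcal P_{\rm iid})\asymp\frac{L_n}{n}=
\begin{cases}
\dfrac1{nh^{2d/\nu}}&\text{if }\nu\ge2d,\\[3mm]
\dfrac1{nh^{2(d+1)/(\nu+2)}}&\text{if }\nu<2d .
\end{cases}
\]
\end{theorem}

\begin{theorem}\label{thE}
Under the same hypotheses, for every $\tau>0$,
\[
\mathcal E_n(\mathcal P_\nu)-\mathcal E_n(\mathcal P_{\rm iid})\asymp\kappa_n .
\]
\end{theorem}

The loss can also be expressed as a deficiency in the sense of Hodges and Lehmann (1970).

\begin{cor}\label{def}
In the setting of Theorem \ref{thE}, let $N_n$ be the least number of independent observations for which the minimax risk \eqref{E}, with the same $\Delta$, is at most $\mathcal E_n(\mathcal P_\nu)$. Then $n-N_n\asymp n\kappa_n$.
\end{cor}

\begin{remark}
For $d=1$ the covariance term is exact for every $\nu>2$, and dependence costs of the order of $n^{2/3+2/(3\nu)}$ observations. For $d\ge2$ the range $\nu>3$ of \eqref{source} splits at $\nu=2d$. Below that value the covariance term overstates the loss by a power of $n$.
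\end{remark}

Under F1 a single estimator attains the upper bound of Theorem \ref{thE} at all levels. Write
\[
\ell_v(y,1)=\log g_v(y),\qquad\ell_v(y,0)=\log\int_{t>y}g_v,\qquad\Delta_x=\Lambda(h-\|x-x_0\|)_+ .
\]
For a compact interval $\Theta_0$ in the interior of $\Theta$, put
\[
S(v)=\sum_{i=1}^n\big(\ell_{v+\Delta_{X_i}}-\ell_{v-\Delta_{X_i}}\big)(Y_i,\delta_i),\qquad
\widehat m^*=\sup\{v\in\Theta_0:S(v)>0\},
\]
with $\sup\emptyset=\min\Theta_0$. This estimator does not use $\theta$, $f$, $G$ or $\nu$.

\begin{theorem}\label{thS}
Under M1--M2, R1--R3 and F1, for every $\tau>0$ and every $\theta$ interior to $\Theta_0$, the sum of the two suprema in \eqref{E} for $\widehat m^*$ over $\mathcal P_\nu$ is at most $\mathcal E_n(\mathcal P_{\rm iid})+O(\kappa_n)$.
\end{theorem}

\section{Construction of the unfavourable series}
Under F2, let $g_v$ be the law on $\{a,b\}$ with
\[
\frac{g_v(b)}{g_v(a)}=\frac{b^2(v-a)}{a^2(b-v)}.
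\]
This family meets the requirements of F1 on any compact interval $\Theta\subset(a,b)$. We choose one with $\theta$ in its interior.

In both models put
\[
\W=\{x:\|x-x_0\|<h\},\qquad p=\PP(X_1\in\W),\qquad m_\pm(x)=\theta\pm\Delta_x .
\]
Then $p\asymp h^d$ and $np\asymp h^{-2}$. Let $P_\pm$ be the law of $(X,T)$ with design density $f$ and conditional densities $g_{m_\pm(x)}$. With $\bar P=(P_++P_-)/2$ we can write $P_\pm=(1\pm\chi)\bar P$. Here $\chi$ has conditional mean zero given $X$ under $\bar P$, and $|\chi|\le Kh\one_\W$ for a constant $K$.

For small constants $c_1,c_2>0$, set $L=\lfloor L_n\rfloor$ and
\[
\rho=\frac{A\wedge1}{2L^{\nu+1}},\quad q=c_1pL^{\nu/2},\quad\beta=c_2hpL^{1+\nu/2},\quad
\mu=\frac qp\{1-(1-\rho)^L\},\quad u=\frac{\mu\beta}{Kh}.
\]
We define two series, one for each sign $\pm$.
\begin{description}
\item[Step 1.] Draw independent marks $e_j$, $j\in\mathbb Z$, equal to $0$, $1$, $-1$ with probabilities $1-\rho$, $\rho(1\pm\beta)/2$, $\rho(1\mp\beta)/2$.
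\item[Step 2.] Time $i$ is \emph{in an episode} if $e_j\ne0$ for some $j\in(i-L,i]$. Its sign is the latest such mark. Each time in an episode is declared \emph{special} with probability $q$, independently.
\item[Step 3.] Given these choices, draw the pairs $(X_i,T_i)$ independently. At a special time with sign $e$ use the law
\[
\frac{\one_\W}{p}\Big(1+\frac{e\chi}{Kh}\Big)\bar P .
\]
At all other times use the background law
\[
P^0_\pm=\frac{1-\mu\one_\W\pm(1-u)\chi}{1-\mu p}\,\bar P .
\]
\item[Step 4.] Censor by an i.i.d.\ sequence with law $G$, independent of everything else.
\end{description}

\subsection{Discussion}
The construction removes a fraction $u$ of the signal from the background and stores it in the episodes, leaving the marginal law unchanged. An episode reveals at most its sign, however many observations it contains. The information lost is proportional to $\beta$ and the information recovered is proportional to $\beta^2$, so a small $c_2$ gives a net loss.

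The two entries of \eqref{L} are the constraints $q\le1$ and $\beta\le1$. The second is reached when an episode places about $\sqrt{np}$ points in $\W$. An estimator can limit the influence of larger episodes, whereas a variance bound charges for them in full.

The lower bounds thus need only finitely dependent series and i.i.d.\ censoring. As usual for minimax bounds, the series change with $n$. Our results concern a fixed point. They make no claim about the logarithm in \eqref{source} or about the second-order term of the uniform risk.

\section{Technical lemmas and proofs}
Lemmas 1--2 compare dependent and independent sums, Lemmas 3--4 solve the independent problem, and Lemmas 5--6 analyse the series of Section 4. Throughout, $n$ is large and $\kappa=\kappa_n$. The letters $c$ and $M$ denote positive constants that depend neither on $n$ nor on the law in the class. Dots denote derivatives in $v$.

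In the first two lemmas, $(X_i,O_i)$ is any stationary sequence satisfying M1, M2 and R1, and $\xi_i=\Xi(\Delta_{X_i},O_i)$ with $|\Xi(y,o)|\le My$.

\begin{lem}\label{cramer}
Suppose that the conditional laws of $O_1$ given $X_1=x$, $x\in\W$, all dominate one measure of mass at least $c$. Suppose that, for almost every $o$ under that measure, $\Xi(\cdot,o)$ is continuously differentiable on $[0,\Delta]$ with $c\le|\partial_y\Xi|\le M$. Then
\begin{equation}\label{Cr}
\E(1-\cos t\xi_1)\ge c\,p\min(1,t^2h^2),\qquad t\in\R .
\end{equation}
\end{lem}

\begin{proof}
By R1, $\Delta_{X_1}/\Delta$ has a density at least $cp$ on $(0,1/2]$. By a change of variable for each $o$, the law of $\xi_1/h$ dominates $cp$ times a mixture of uniform laws on intervals of length at least $c$. On an interval of length $l$, the average of $y\mapsto1-\cos(thy)$ is at least
\[
1-\Big|\frac{\sin(thl/2)}{thl/2}\Big|\ge c\min(1,t^2h^2l^2).\qedhere
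\]
\end{proof}

We use two classical facts. First, write $\Cov(U,V)=\E UV-\E U\,\E V$ for complex variables. If $U$ depends on times $\le j$ and $V$ on times $\ge j+k$, then (see Rio, 2000, Chap.~1)
\begin{equation}\label{cov}
|\Cov(U,V)|\le M\|U\|_\infty\min\{\alpha(k)\|V\|_\infty,\ \alpha(k)^{1/2}\|V\|_2\}.
\end{equation}
Second, distribution functions $F,F^*$ with characteristic functions $\varphi,\varphi^*$ satisfy
\begin{equation}\label{ess}
\|F-F^*\|_\infty\le M\int_{-n}^n\frac{|\varphi(t)-\varphi^*(t)|}{|t|}\,dt+\frac Mn\int_{-n}^n|\varphi^*(t)|\,dt .
\end{equation}
This is the smoothing inequality combined with Esseen's bound for concentration functions (Petrov, 1975, Chaps.~V and III).

\begin{lem}\label{compare}
Assume \eqref{Cr}. Let $S_j=\xi_1+\dots+\xi_j$, and let $S^*_n$ be a sum of $n$ independent copies of $\xi_1$. Then
\[
\sup_y|\PP(S_n\le y)-\PP(S_n^*\le y)|\le M\kappa .
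\]
\end{lem}

\begin{proof}
Fix $t\neq0$ and put
\[
r=\min(1,|t|h),\quad\zeta_j=e^{\ii t\xi_j}-1,\quad\psi=\E e^{\ii t\xi_1},\quad\varphi_j=\E e^{\ii tS_j}.
\]
Then $|\zeta_j|\le Mr\one_\W(X_j)$. With an independent copy $\xi_1'$,
\[
1-|\psi|^2=\E\{1-\cos t(\xi_1-\xi_1')\}\ge(1-p)\E(1-\cos t\xi_1),
\]
so $|\psi|\le e^{-cpr^2}$. Hence $\sum_{j=0}^{n-1}|\psi|^j\le M\Sigma$, where $\Sigma=\min\{n,1/(pr^2)\}$. For $N\le n$, a telescoping sum as in Newman (1980) gives
\begin{equation}\label{tele}
\varphi_N-\psi^N=\sum_{j=1}^N\psi^{N-j}\,\Cov(e^{\ii tS_{j-1}},\zeta_j).
\end{equation}

Take $D=\lceil L_n\rceil$ if $\nu<2d$, and $D=\lceil h^{-d}\rceil$ if $\nu\ge2d$. In both cases
\begin{equation}\label{D}
pD\le M,\qquad pD^{1+\nu/2}\ge c,\qquad D^{-\nu/2}\le Mh\kappa,\qquad\sum_{k=1}^{2D}\min(p^2,k^{-\nu})\le Mp\kappa .
\end{equation}
In the first case this follows from $pD\asymp\kappa\to0$ and $pD^{1+\nu/2}\asymp1/h$. In the second case use $\sum_{k\ge1}\min(p^2,k^{-\nu})\le Mp^{2-2/\nu}$ and $d\nu/2+2d/\nu\ge2d\ge d+1$.

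Split $\{1,\dots,N\}$ into the blocks $I_k=(kD,(k+1)D]\cap[1,N]$, and let $j_k=\max\{0,(k-1)D\}$. For $j\in I_k$ write
\begin{equation}\label{split}
e^{\ii tS_{j-1}}=e^{\ii tS_{j_k}}+\sum_{j_k<l<j}e^{\ii tS_{l-1}}\zeta_l .
\end{equation}

\emph{Short lags.} By M2, $\PP(X_l\in\W,X_j\in\W)\le Mp^2$ for $l\ne j$. Together with \eqref{cov} this gives
\[
|\Cov(e^{\ii tS_{l-1}}\zeta_l,\zeta_j)|\le Mr^2\min\{p^2,(j-l)^{-\nu}\}.
\]
By \eqref{D}, the sum in \eqref{split} contributes at most $M\Sigma pr^2\kappa\le M\kappa\min(1,t^2)$ to \eqref{tele}.

\emph{Long lags.} Put
\[
U_k=\sum_{j\in I_k}\psi^{N-j}\zeta_j,\qquad w_k=\max_{j\in I_k}|\psi|^{N-j},\qquad J_k=\sum_{j\in I_k}\one_\W(X_j).
\]
Then $|U_k|\le Mrw_kJ_k$ and
\[
\E J_k^2\one_{\{J_k\ge2\}}\le2\,\E J_k(J_k-1)\le MD^2p^2 .
\]
Apply the first bound of \eqref{cov} to $U_k\one_{\{J_k\le1\}}$ and the second to $U_k\one_{\{J_k\ge2\}}$. With \eqref{D} we get
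\[
|\Cov(e^{\ii tS_{j_k}},U_k)|\le Mrw_k(D^{-\nu}+pD^{1-\nu/2})\le Mrw_k\,pD\,h\kappa .
\]
Except for the last two blocks, $w_k$ is at most the average of $|\psi|^{N-j}$ over the next block. Hence $D\sum_kw_k\le2D+M\Sigma\le M\Sigma$. The first term of \eqref{split} therefore contributes at most
\[
M\Sigma prh\kappa\le M\kappa\min(r/h,h/r)\le M\kappa\min(1,|t|).
\]
We have proved that
\begin{equation}\label{first}
|\varphi_N-\psi^N|\le M\kappa\min(1,|t|),\qquad N\le n .
\end{equation}

\emph{Decay in $t$.} Let $D'=\lceil p^{-1/(\nu+1)}\rceil$ and $N=\lfloor(n-D')/2\rfloor$. The $n-2N$ middle summands of $S_n$ all vanish, except with probability at most $(D'+1)p$. By \eqref{cov} and stationarity,
\[
|\varphi_n-\varphi_N^2|+|\psi^n-\psi^{2N}|\le Mp^{\nu/(\nu+1)} .
\]
Factorizing $\varphi_N^2-\psi^{2N}$ and using \eqref{first}, we obtain
\begin{equation}\label{second}
|\varphi_n-\psi^n|\le M\big(\kappa|\psi|^N+\kappa^2+p^{\nu/(\nu+1)}\big).
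\end{equation}
Since $h^{d\nu/(\nu+2)}\le\kappa\le h^{d(1-2/\nu)}$, the last two terms are $O(\kappa n^{-c})$. Moreover, $|\psi|^N\le\exp\{-c\min(t^2,h^{-2})\}$. Now apply \eqref{ess}, using \eqref{first} for $|t|\le1$ and \eqref{second} for $1<|t|\le n$. The result is $O(\kappa+1/n)=O(\kappa)$.
\end{proof}

We next reduce F2 to its two-point family. When $T\in\{a,b\}$, put $O=*$ if $C<a$ and $O=T$ otherwise. This variable is a function of $(Y,\delta)$. The log-likelihood $\ell_v$ equals $0$ if $O=*$, and $\log g_v(O)$ otherwise. The next lemma adapts the device of moving mass to the endpoints (Hoeffding, 1963).

\begin{lem}\label{round}
Under F2, one can compute $O_i\in\{*,a,b\}$ from $(Y_i,\delta_i)$ and an independent uniform variable, in such a way that $(X_i,O_i)$ satisfies M1--M2 and has the marginal law of the two-point model with a regression function $m'$ such that
\begin{equation}\label{stretch}
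m'(x)-\theta=R(x)\,(m(x)-\theta),\qquad1\le R(x)\le\bar R:=b^2/a^2 .
\end{equation}
When $T_i\in\{a,b\}$, $O_i$ is the variable defined above.
\end{lem}

\begin{proof}
Since $b<2\theta$, the function $\Gamma(t)=(t-\theta)/t^2$ is increasing and concave on $[a,b]$. Hence
\[
\pi(t)=\frac{\Gamma(t)-\Gamma(a)}{\Gamma(b)-\Gamma(a)}\quad\text{satisfies}\quad G_a(t)\le\frac{t-a}{b-a}\le\pi(t)\le1 .
\]
Set $O=*$ if $Y<a$, and $O=b$ if $Y\ge a$ and $\delta=0$. If $\delta=1$, set $O=b$ with probability $\{\pi(Y)-G_a(Y)\}/\{1-G_a(Y)\}$, and $O=a$ otherwise. Independent randomization does not increase the mixing coefficients.

Given $(X,T)$, we have $O=*$ with probability $G(a)$ and $O=b$ with probability $\bar G(a)\pi(T)$. This is the two-point model for a lifetime $T'$ with $\PP(T'=b\mid X,T)=\pi(T)$. As $\E[\Gamma(T')\mid X,T]=\Gamma(T)$,
\[
(m'(X)-\theta)\,\E[T'^{-2}\mid X]=(m(X)-\theta)\,\E[T^{-2}\mid X].
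\]
In the variable $y=t^{-2}$, the function $\Gamma=\sqrt y-\theta y$ is decreasing and concave, and so is its inverse. By Jensen's inequality, $b^{-2}\le\E[T'^{-2}\mid X,T]\le T^{-2}\le a^{-2}$. This gives \eqref{stretch}.
\end{proof}

Under F1, put $O_i=(Y_i,\delta_i)$, $m'=m$ and $\bar R=1$. From now on, in both models,
\[
\xi_i=\ell_{m_+(X_i)}(O_i)-\ell_{m_-(X_i)}(O_i),\qquad S=\sum_{i=1}^n\xi_i .
\]
Let $Q_\pm$ be the law of one censored observation from $P_\pm$. Then $S$ is the log-likelihood ratio of $Q_+^n$ to $Q_-^n$. We record three properties.

\smallskip
(a) We have $\dot\ell_v(y,0)=\E_v[\partial_v\log g_v(T)\mid T>y]$, where $\E_v$ refers to $g_v$. It follows that $\ell_v$ has three bounded derivatives and that, for fixed $C$, $\dot\ell_v$ is nondecreasing in $T$. The laws $g_v$ increase stochastically with $v$; for the two-point family this holds on all of $[a,b]$. So for independent data the law of $S$ depends only on the restriction of $m'$ to $\W$, and increases stochastically with it.

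\smallskip
(b) The information $I(v)=\E_v\dot\ell_v^2$ is positive, because $\bar G(b)>0$. Write $Q_\pm=(1\pm\phi)\bar Q$, so that $\phi=\tanh(\xi/2)=\Delta_x\dot\ell_\theta+O(\Delta_x^2)$. Then $\int\phi\,d\bar Q=0$, $|\phi|\le Mh\one_\W$ and
\[
n\int\phi^2d\bar Q\longrightarrow\sigma^2:=f(x_0)I(\theta)\Lambda^2\tau^{d+2}\int(1-\|z\|)_+^2\,dz>0 .
\]
Since $\xi=2\phi+O(|\phi|^3)$, Lindeberg's theorem shows that $S$ converges in law to $\mathcal N(\pm2\sigma^2,4\sigma^2)$ under $Q_\pm^n$.

\smallskip
(c) Lemmas \ref{cramer} and \ref{compare} apply to $S$, uniformly over the laws that enter \eqref{Q} and \eqref{E}. Indeed, $\partial_y\Xi=2\dot\ell_\theta+O(h)$. Under F1, the ratio $g_v/g_\theta$ is bounded below, and $\{|\dot\ell_\theta|\ge c\}$ has positive probability. Under F2, either $m'\le\theta$ on all of $\W$, or $m'\ge\theta$ there, or $m'=\theta+O(h)$ there. So one of the values $a,b$ of $O_1$ has conditional probability at least $c$ throughout $\W$, and $\dot\ell_\theta$ is nonzero at both.

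\smallskip
For two equivalent laws with densities $q_\pm$, define the Hellinger transform
\[
\mathcal H(t)=\int q_-^{1/2-\ii t}q_+^{1/2+\ii t}.
\]
It is multiplicative over independent experiments, and $|\mathcal H|\le1$. The least sum of the two error probabilities is $\int\min(q_-,q_+)$. Under prior weights $w_\pm$ with $w_+/w_-=e^\lambda$, the quadratic Bayes risk for estimating the sign $\pm1$ is $4\int w_-q_-w_+q_+/(w_-q_-+w_+q_+)$. By the Fourier representations of $e^{-|y|/2}$ and $1/\cosh(y/2)$, these two risks equal $\int V^{\mathcal E}\mathcal H\,dt$ and $\int V_\lambda^{\mathcal Q}\mathcal H\,dt$ respectively, where
\[
V^{\mathcal E}(t)=\frac1{2\pi(t^2+1/4)},\qquad V^{\mathcal Q}_\lambda(t)=\frac{e^{\ii t\lambda}}{\cosh(\lambda/2)\cosh(\pi t)} .
\]
Let $H$ be the Hellinger transform of $(Q_-,Q_+)$.

\begin{lem}\label{iid}
\emph{(i)} We have $\mathcal E_n(\mathcal P_{\rm iid})=\int V^{\mathcal E}H^n$. This value is attained by any estimator that exceeds $\theta$ exactly when $S>0$. With $N$ observations and the same $\Delta$, the value is $\int V^{\mathcal E}H^N$.

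\emph{(ii)} If $\tau$ is small enough, there are $\lambda_n\to0$ such that $\mathcal Q_n(\mathcal P_{\rm iid})=\Delta^2\int V^{\mathcal Q}_{\lambda_n}H^n$. This value is attained by $\theta+\Delta U$, where $U=\tanh\{(S+\lambda_n)/2\}$.
\end{lem}

\begin{proof}
The pair $Q_\pm^n$ gives both lower bounds.

(i) If $m(x_0)\le\theta-\Delta$, then R3 and \eqref{stretch} give $m'\le m_-$ on $\W$. By (a), $\PP(S>0)\le Q_-^n(S>0)$. The other side is symmetric, and the test $\{S>0\}$ is optimal for the pair. The argument does not depend on the sample size.

(ii) Let $\E_\pm$ refer to $Q_\pm^n$, and put $U_\lambda=\tanh\{(S+\lambda)/2\}$. The function
\[
\lambda\mapsto\E_+(1-U_\lambda)^2-\E_-(1+U_\lambda)^2
\]
is continuous. By (b) it converges pointwise to an odd, strictly decreasing function, so it has a zero $\lambda_n\to0$. Let $r_n$ be the common value of the two expectations at $\lambda_n$. Since $U$ is the posterior mean of the sign, $r_n$ is the Bayes risk.

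It remains to show that $\E(U-v)^2\le r_n$ whenever $m(x_0)=\theta+v\Delta$ with $|v|\le1$. We treat $v=1-e$ with $0\le e\le1$; negative $v$ is symmetric. By R3 and \eqref{stretch}, on $\W$,
\[
m'\ge m_+-\bar Re\Delta,\qquad|m'-\theta|\le2\bar R\Delta .
\]
By (a) we may set $m'=\theta$ outside $\W$.

Suppose two regression functions with values in $\Theta$ agree outside $\W$ and differ by at most $y\Delta$ on $\W$. As the score is bounded, the squared Hellinger distance between the $n$-samples is at most $M_0npy^2\Delta^2$. Their total variation distance is then at most $M_0y\epsilon$, with $\epsilon=\tau^{(d+2)/2}$. Here and below $M_0$ denotes constants that do not depend on $\tau$.

Together with (a), this gives $\E(1-U)^2\le r_n+M_0\epsilon e$. It also gives $|\E U-\E_\pm U|\le M_0\epsilon$. The prior average of $\E_\pm U$ is $\tanh(\lambda_n/2)\to0$, so $\E U\le M_0\epsilon+o(1)$. Therefore
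\[
\E(U-v)^2=\E(1-U)^2-2e(1-\E U)+e^2\le r_n+e\{3M_0\epsilon+o(1)-1\}.
\]
This is at most $r_n$ for small $\tau$ and large $n$.
\end{proof}

\begin{lem}\label{series}
For $c_1$ and $c_2$ small enough, the two series of Section 4 belong to $\mathcal P_\nu$, and $(X_i,T_i)$ has law $P_\pm$. Moreover,
\begin{equation}\label{par}
c\,c_2\kappa\le u\le Mc_2\kappa,\qquad n\rho\beta^2\le Mc_2^2\kappa,\qquad\mu=o(u),
\end{equation}
where $c$ and $M$ do not depend on $c_2$.
\end{lem}

\begin{proof}
By \eqref{L}, $pL^{\nu/2}\le M$ and $pL^{1+\nu/2}\asymp\min(h^{-2d/\nu},h^{-1})$. So $q\le1$ and $\beta\le1/2$ for small $c_1,c_2$. Next,
\[
\mu\asymp L^{-\nu/2},\qquad\frac u\mu=\frac{c_2}K\,pL^{1+\nu/2}\to\infty,\qquad n\rho\beta^2\asymp c_2^2\,(nph^2)\,pL .
\]
These relations give \eqref{par}. In particular $u,\mu\to0$, and the measures in Step 3 are probability laws.

The series are stationary. A given time is special with probability $\mu p$, and its sign then has mean $\pm\beta$. The marginal density with respect to $\bar P$ is therefore
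\[
(\mu\one_\W\pm u\chi)+(1-\mu\one_\W\pm(1-u)\chi)=1\pm\chi .
\]

For M1, note that $\alpha(k)=0$ when $k\ge L$. For $k<L$, recompute $(Z_i)_{i\ge1}$ after replacing the marks $e_j$, $-L<j\le0$, by independent copies. The new sequence is independent of $(Z_i)_{i\le0}$ and has the same law as the old one. The two differ with probability at most $2L\rho$. Hence $\alpha(k)\le2L\rho\le Ak^{-\nu}$.

For M2, let $s_i$ be the indicator that time $i$ is special. Given Steps 1--2, the $X_i$ are independent. Their density is $f_1=f\one_\W/p$ if $s_i=1$, whatever the sign, and $f_0=f(1-\mu\one_\W)/(1-\mu p)$ otherwise. Thus
\[
f_{0,k}-f\otimes f=\Cov(s_0,s_k)\,(f_1-f_0)\otimes(f_1-f_0).
\]
We have $|\Cov(s_0,s_k)|\le q^2L\rho\le c_1^2p^2$ and $|f_1-f_0|\le\|f\|_\infty/p$. So M2 holds when $c_1^2\|f\|_\infty^2\le B$.
\end{proof}

Let $H_0$ be the Hellinger transform for one censored observation from $P^0_\pm$. Let $H_1$ be the transform for the marks $e_{2-L},\dots,e_n$.

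\begin{lem}\label{hell}
Suppose that $|V_n(t)|\le M/(1+t^2)$ and that $V_n\to V>0$ pointwise. Put $\omega(t)=(1+4t^2)\sigma^2$ and $c_0=\int V\omega e^{-\omega/2}>0$. Then
\begin{align}
\int V_n(H_0^n-H^n)&=(c_0+o(1))\,u,\label{h1}\\
\Big|\int V_nH_0^n(H_1-1)\Big|&\le Mn\rho\beta^2+o(\kappa),\label{h2}\\
\int V_n(H^{n-j}-H^n)&=(c_0/2+o(1))\,j/n\qquad\text{if }j\asymp n\kappa,\label{h3}
\end{align}
where $M$ does not depend on $c_2$.
\end{lem}

\begin{proof}
Let $k(y)=(1-y)^{1/2-\ii t}(1+y)^{1/2+\ii t}$ for $|y|<1$. Then $|k|\le1$, $k(0)=1$ and
\begin{equation}\label{k}
k''(y)=-\frac{(1+4t^2)\,k(y)}{(1-y^2)^2}.
\end{equation}
Put $\gamma(s)=\int\{1-k(s\phi)\}\,d\bar Q$ for $0\le s\le1$. Censoring acts linearly on laws and leaves $X$ unchanged. It therefore maps $P_\pm^0$ to $\{1-\mu\one_\W\pm(1-u)\phi\}\bar Q/(1-\mu p)$. Hence
\[
H=1-\gamma(1),\qquad H_0=1-z_n\gamma(s_n),\qquad s_n=\frac{1-u}{1-\mu},\quad z_n=\frac{1-\mu}{1-\mu p}.
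\]
By \eqref{par}, $1-s_n\sim u$ and $0\le1-z_n=o(u)$.

Since $\int\phi\,d\bar Q=0$, we have $\gamma'(s)=-\int\phi\,\{k'(s\phi)-k'(0)\}\,d\bar Q$. By \eqref{k} and (b), $n|\gamma'(s)|\le M(1+t^2)$. For fixed $t$, also $n\gamma'(s)\to s\omega(t)$ uniformly in $s$. As $\gamma(0)=0$, we obtain
\begin{equation}\label{lim}
n(1-H)\to\frac\omega2,\qquad n(1-H_0)\to\frac\omega2,\qquad\frac{n(H_0-H)}u\to\omega ,
\end{equation}
and the three left-hand sides are bounded by $M(1+t^2)$.

Now let $s,z\in[1/2,1]$. From $|k|\le1$ we get
\[
|1-k|^2\le2\,\mathrm{Re}(1-k),\qquad\mathrm{Re}(1-k)\ge\tfrac12(1-\cos\arg k).
\]
The first inequality and the Cauchy--Schwarz inequality give $|\gamma|^2\le2p\,\mathrm{Re}\,\gamma$. Hence $|1-z\gamma|^2\le1-\frac12\mathrm{Re}\,\gamma$. Moreover, $\arg k(s\phi)=2t\,\mathrm{artanh}\{s\tanh(\xi/2)\}$, and Lemma \ref{cramer} applies under $\bar Q$ to the variable multiplying $t$. So $\mathrm{Re}\,\gamma\ge cp\min(1,t^2h^2)$, and
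\begin{equation}\label{dom}
\max(|H|,|H_0|)^n\le\exp\{-c\min(t^2,h^{-2})\}.
\end{equation}
In each of \eqref{h1}--\eqref{h3}, the range $|t|>1/h$ thus contributes $O(e^{-c/h^2})=o(\kappa)$.

On $|t|\le1/h$ write
\[
\frac{H_0^n-H^n}u=\frac{n(H_0-H)}u\cdot\frac1n\sum_{l=0}^{n-1}H_0^lH^{n-1-l}.
\]
By \eqref{lim} this tends to $\omega e^{-\omega/2}$. By \eqref{dom} it is bounded by $M(1+t^2)e^{-ct^2}$. Dominated convergence gives \eqref{h1}. The same argument, applied to
\[
\frac nj(H^{n-j}-H^n)=n(1-H)\,\frac1j\sum_{l=0}^{j-1}H^{n-j+l},
\]
gives \eqref{h3}.

Finally,
\[
H_1=\Big\{1-\rho+\rho\,\frac{k(\beta)+k(-\beta)}2\Big\}^{n+L-1}.
\]
Since $L\le n$ and $\beta\le1/2$, \eqref{k} gives $|H_1-1|\le Mn\rho\beta^2(1+t^2)$. With \eqref{dom} this proves \eqref{h2}.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thQ} and \ref{thE}]
\emph{Upper bounds.} Use the estimators of Lemma \ref{iid}. For any law in $\mathcal P_\nu$, the independent sequence with the same marginal belongs to $\mathcal P_{\rm iid}$. By (c), the distribution functions of $S$ under these two laws differ by at most $M\kappa$. Each error probability therefore changes by at most $M\kappa$. The squared error is a function of $S$ with total variation at most $4\Delta^2$, so its mean changes by at most $M\Delta^2\kappa\asymp L_n/n$.

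\emph{Lower bounds.} By Lemma \ref{series}, the two series belong to $\mathcal P_\nu$ and have $m(x_0)=\theta\pm\Delta$. Consider the experiment consisting of the marks $e_{2-L},\dots,e_n$ and, independently, $n$ independent censored observations from $P^0_\pm$. The sample $Z_1,\dots,Z_n$ can be generated from it by a randomization that does not depend on the sign $\pm$. The Bayes risks for the two series are therefore at least those of this experiment, whose Hellinger transform is $H_0^nH_1$.

Take $V_n=V^{\mathcal E}$ or $V_n=V^{\mathcal Q}_{\lambda_n}$. By \eqref{h1}, \eqref{h2} and \eqref{par},
\[
\int V_nH_0^nH_1-\int V_nH^n\ge\{c\,c_2-Mc_2^2+o(1)\}\,\kappa .
\]
For a small fixed $c_2$, the right-hand side is at least a positive multiple of $\kappa$. By Lemma \ref{iid}, $\int V_nH^n$ equals $\mathcal E_n(\mathcal P_{\rm iid})$ in the first case and $\mathcal Q_n(\mathcal P_{\rm iid})/\Delta^2$ in the second. Both lower bounds follow.
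\end{proof}

\begin{proof}[Proof of Corollary \ref{def}]
The risk $\int V^{\mathcal E}H^N$ is nonincreasing in $N$. Take $j=\lfloor yn\kappa\rfloor$ with $y>0$ fixed. By \eqref{h3} and Theorem \ref{thE}, the risk at $N=n-j$ is below $\mathcal E_n(\mathcal P_\nu)$ if $y$ is small, and above it if $y$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thS}]
We have $S(\theta)=S$. By continuity, $S>0$ implies $\widehat m^*>\theta$. In view of the upper bound just proved, it suffices to show that
\[
\PP(S\le0,\ \widehat m^*>\theta)\le M\kappa\qquad\text{whenever }v_0:=m(x_0)\le\theta .
\]

Put $\Psi(w,v)=\E_w\dot\ell_v$, so that $\Psi(v,v)=0$. Given $C$, both $\dot\ell_w$ and $\dot\ell_v$ are nondecreasing in $T$, and the first is centred under $g_w$. Hence $\partial_w\Psi=\E_w\dot\ell_w\dot\ell_v\ge0$, with value $I(v)>0$ at $w=v$. Thus $\Psi(w,v)<0$ for $w<v$. Also $\partial_v\Psi(\theta,\theta)=-I(\theta)$. By compactness there are $r,\eta>0$ such that
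\[
\partial_v\Psi\le-2\eta\ \text{ on }[\theta-r,\theta+r]^2,\qquad\Psi(w,v)\le-2\eta\ \text{ if }v-w\ge r .
\]

Let $a_n=2n\E\Delta_{X_1}\asymp nph$. We claim that, with probability at least $1-M\kappa$, for all $v\in\Theta_0$,
\begin{equation}\label{lln}
|S(v)/a_n-\Psi(v_0,v)|\le\eta,\qquad|S'(v)/a_n-\partial_v\Psi(v_0,v)|\le\eta .
\end{equation}
Indeed, $S(v)$ and $S'(v)$ differ from $2\sum_i\Delta_{X_i}\dot\ell_{v'}(O_i)$ and $2\sum_i\Delta_{X_i}\ddot\ell_{v'}(O_i)$ by at most $M(|v-v'|+h)\sum_i\Delta_{X_i}$. For a bounded function $g$, R3 shows that $2\sum_i\Delta_{X_i}g(O_i)$ has mean $a_n\{\E_{v_0}g+O(h)\}$. Taking $v'$ in a fixed fine grid, we only need finitely many such sums, including $g=1$, to lie within a small multiple of $a_n$ of their means. After adding constants we may assume $g\ge1$, so that Lemma \ref{cramer} applies. For independent data, Bernstein's inequality bounds the probability of failure by $Me^{-cnp}$. Lemma \ref{compare} adds at most $M\kappa$. This proves the claim.

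Suppose that \eqref{lln} holds and $\widehat m^*>\theta$. Then $S(v)>0$ for some $v>\theta$, which forces $v-v_0<r$. As $v_0\le\theta<v$, the function $S(\cdot)$ is decreasing on $[\theta,v]$. Hence $S=S(\theta)>0$, which completes the proof.
\end{proof}

\end{document}
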